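# Calibrated Learning in Polynomial Time and Public-Key Cryptography

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider the players of a large repeated game, each limited to polynomial time. We ask whether they can reach, in polynomially many rounds, a state in which:

1. every player's forecast of the others passes every polynomial-time calibration check, and
2. every player's action is a best reply to her forecast.

Assume that Nash equilibria are hard to compute on average, and let the players talk in public between rounds. Then two players can reach such a state if and only if oblivious transfer exists. Three or more can if and only if key agreement exists.

Necessity holds with or without talk. It comes from a theorem that needs no hardness assumption. With $m$ strategies per player, forecasts whose calibration error is $(\epsilon/m)^C$ either form an $\epsilon$-Nash equilibrium on average, or can be turned by an explicit protocol into the primitive in question.

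## 1 Introduction

Equilibrium analysis supposes that players hold correct beliefs about one another, and the usual defense is that such beliefs are learned. For Nash Equilibrium (NE) this defense meets a computational objection. Finding an NE is PPAD-complete, even with two players and inverse-polynomial accuracy (Daskalakis, Goldberg and Papadimitriou 2009; Chen, Deng and Teng 2009). A learning process that reached one quickly would be an algorithm that is not believed to exist.

Foster and Vohra (1997) offer a way out. They show that best replies to calibrated forecasts lead to Correlated Equilibrium (CE), that in almost every game each CE arises in this way, and that calibrated forecasts exist. A CE can be computed by linear programming. It is therefore tempting to conclude that CE is the equilibrium that realistic players can learn.

However, a calibrated player may overlook patterns that are easy to see. Dawid (1985) proposed a stronger standard: a forecast should be calibrated on every computably selected set of dates. Lehrer (2001) and Sandroni, Smorodinsky and Vohra (2003) show that any countable list of checks can be passed. Their forecasters are more complex than the checks, so in a game the opponent's rule need not be covered by the list. The same circularity troubles Bayesian learning (Kalai and Lehrer 1993; Nachbar 1997). Kakade and Foster (2008) and Foster and Hart (2018) avoid it by giving all players one deterministic forecast. Play then approaches NE, and the computational objection returns (Hazan and Kakade 2012).

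This leaves a basic question. Can polynomial-time players arrive, in polynomial time, at beliefs that no polynomial-time check refutes? Any outcome is acceptable, provided that each player best replies to her beliefs.

In this paper we answer the question, assuming that NE are hard to compute on average. With public talk, such learning is possible for two players exactly when oblivious transfer exists. It is possible for three or more exactly when key agreement exists. Thus, if there is no public-key cryptography, the ease of computing a CE is of no help: in some games every efficient learning process leaves detectable errors in the forecasts. The two-person case is the more demanding one, since oblivious transfer cannot be built from key agreement in a black-box way (Gertner et al. 2000).

The main step also addresses a question raised by Foster and Vohra, namely whether their theorem can be strengthened to give NE. Under the stronger standard it can, with only a polynomial loss in accuracy, unless the learning rules themselves yield a cryptographic protocol.

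The argument has two parts. If one player can compute the other's forecast, the forecasts form an approximate NE. If he cannot, he can either describe his actions to her or only pretend to. Because she is calibrated, she cannot tell which he did. Because he does not know her forecast, he cannot tell what she inferred from the pretense. Together these give an oblivious transfer. Polar codes make the argument work even when his ignorance is very slight.

The next section gives the definitions. Section 3 states and proves the results, and Section 4 illustrates them with Shapley's game. The cryptographic construction is in the appendix.

## 2 Notation and Definitions

The number of players $k\ge2$ is fixed. Everything else depends on a size parameter $n$. Statements about large $n$ are made along an infinite set $I$ of values of $n$. Unless we say otherwise, $I$ contains every $n$.

An *efficient algorithm* is a randomized algorithm that runs in time polynomial in $n$. An *efficient function* is one computed by circuits of size polynomial in $n$. Such circuits may randomize, and may have information wired into them. We let algorithms draw uniformly from any finite range, which with fair coins costs an exponentially small error. The norm $\|\cdot\|$ is the $\ell_1$ norm.

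A *family of games* is an efficient algorithm that, given $n$, draws a game. Each player has the strategy set $S=\{1,\dots,m\}$, where $m=m(n)\ge2$, and rational payoffs $u_i(x)\in[0,1]$. When a distribution is substituted for an action in any function, we mean the expected value. A distribution $D$ on $S^k$ is a CE if each $x_i$ that occurs under $D$ is a best reply to $D(\cdot\mid x_i)$.

The game is drawn once and played repeatedly. In round $t$ the players may first exchange public messages. Player $i$ then privately forms a forecast $p_i(t)$, a distribution over the others' joint action, and chooses an action $x_i(t)$. Finally the actions are revealed. Play *without talk* is the special case with no messages.

A *learning rule* does this for one player. It is given $n$ and the game, it has its own independent coins, and its running time through round $t$ is polynomial in $n$ and $t$. The *view* $V_i(t)$ consists of the game, the date, player $i$'s coins, and everything made public before the actions of round $t$ are revealed.

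**Definition:** *Learning rules are $\delta$-calibrated at horizon $T$ if the following holds for every player $i$ and every efficient function $c$ with values in $[-1,1]$. For all large $n$ and every game that the family can draw,*

$$\left|\frac1T\sum_{t=1}^T E\big[c(V_i(t),x_{-i}(t))-c(V_i(t),p_i(t))\big]\right|\le\delta \tag{1}$$

*and*

$$\frac1T\sum_{t=1}^T E\Big[\max_{a\in S}u_i(a,p_i(t))-u_i(x_i(t),p_i(t))\Big]\le\delta. \tag{2}$$

Condition (1) says that no feasible way of betting against the forecast, using what the player herself knows, makes a profit. It is a polynomial-time form of Dawid's standard, and is close to the outcome indistinguishability of Dwork et al. (2021). Condition (2) allows both exact and slightly smoothed best replies.

Let $\mu_i(t)$ be the marginal on player $i$ of the forecast of player $i+1$, counting modulo $k$. With two players, $\mu(t)$ is just the pair of forecasts. For a profile $\mu$ of mixed strategies put

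$$g(\mu)=\sum_{i}\Big[\max_{a\in S}u_i(a,\mu_{-i})-u_i(\mu)\Big].$$

This vanishes exactly when $\mu$ is an NE. The *Nash gap* of the rules is

$$\Gamma=\frac1T\sum_{t=1}^T E\,g(\mu(t)),$$

where the expectation includes the draw of the game.

Next come the two cryptographic primitives. Each is an efficient protocol between two parties, Alice and Bob, who have independent coins and follow their instructions. A guess of a bit has *advantage* $\beta$ if it is right with probability $(1+\beta)/2$.

**Definition:** *In an oblivious transfer, Alice ends with bits $s_0,s_1$ and Bob with bits $e,s$. It has error $\beta$ if, for all large $n$, $P(s\ne s_e)\le\beta$, and if each efficient function eventually has advantage at most $\beta$ in guessing $e$ from Alice's view, or $s_{1-e}$ from Bob's view.*

**Definition:** *In a key agreement, each party ends with a bit. It has error $\beta$ if, for all large $n$, the bits differ with probability at most $\beta$, and if each efficient function eventually has advantage at most $\beta$ in guessing Alice's bit from the public messages.*

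A primitive *exists* if one protocol has error $n^{-a}$ for every $a$. We use the following known result.

**Amplification** (Wullschleger 2007; Holenstein 2005). *There is a constant $\beta_0>0$ such that each primitive exists whenever some protocol for it has error $\beta_0$.*

These reductions treat each $n$ separately, so they apply along any $I$. (Wullschleger also tells the guesser whether $s=s_e$. This changes an advantage by at most $2\beta_0$.)

## 3 Calibration and Cryptography

**Theorem 1** *For each $k$ there is a constant $C$ with the following property, along any infinite set $I$. Let $T$ and $1/\epsilon$ be positive integers, efficiently computable from $n$ and polynomially bounded. Suppose that some learning rules are $(\epsilon/m)^C$-calibrated at horizon $T$, and that $\Gamma\ge\epsilon$ for all large $n$. If $k=2$, then oblivious transfer exists. If $k\ge3$, then key agreement exists.*

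We reduce the theorem to a statement about forecasting one bit. A *source* is an efficient protocol after which Alice holds a number $r\in[0,1]$ and Bob holds a bit $b$. Write $V_A$ for Alice's view. The source is *$\delta$-calibrated* if

$$|E[c(V_A)(b-r)]|\le\delta$$

for every efficient $c$ with values in $[-1,1]$ and all large $n$. We say that $r$ is *$\sigma$-hidden* from some information $W$ if

$$E(\hat r(W)-r)^2\ge\sigma^2$$

for every efficient $\hat r$ and all large $n$.

**Lemma 1** *There is a constant $C_0$ with the following property. Let $1/\sigma\ge2$ be an efficiently computable, polynomially bounded integer, and let a source be $\sigma^{C_0}$-calibrated. If $r$ is $\sigma$-hidden from Bob's view, then oblivious transfer exists. If $r$ is $\sigma$-hidden from the public messages, then key agreement exists.*

The lemma is proved in the appendix.

PROOF OF THEOREM 1: Put $\delta=(\epsilon/m)^C$. Since $\epsilon/m\le1/2$, each requirement below that $\delta$ be small is met by taking $C$ large.

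Draw the game with public coins, and publicly draw a date $t$ uniformly from $\{1,\dots,T\}$. Run the rules until just before the actions of round $t$ are revealed. Drop $t$ from the notation. For every efficient $c$ with values in $[-1,1]$ and all large $n$, (1) gives

$$|E[c(V_i,x_{-i})-c(V_i,p_i)]|\le\delta. \tag{3}$$

Here $c$ may also read the coins that drew the game, since their worst value can be wired in.

*Two players.* Alice runs player 1 and Bob runs player 2. Write $x,y$ for their actions, $p$ for her forecast of $y$, and $q$ for his forecast of $x$.

Suppose first that some efficient function $\hat p$ of Bob's view is a distribution with $E\|\hat p-p\|\le\alpha$. We claim that

$$\Gamma\le4\alpha+6\delta. \tag{4}$$

Let $\ell(a,p)=\max_{a'}u_1(a',p)-u_1(a,p)$. This lies in $[0,1]$ and is 1-Lipschitz in $p$. Apply (3) for Bob to $\ell(\cdot,\hat p)$, and then (2) for Alice:

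$$E\ell(q,p)\le E\ell(q,\hat p)+\alpha\le E\ell(x,\hat p)+\alpha+\delta\le 2\alpha+2\delta.$$

For the other term of $g$, use (2) for Bob, and then (3) for Bob, for Alice, and for Bob again:

$$\begin{aligned}
E\max_a u_2(q,a)&\le Eu_2(q,y)+\delta\le Eu_2(x,y)+2\delta\le Eu_2(x,p)+3\delta\\
&\le Eu_2(x,\hat p)+\alpha+3\delta\le Eu_2(q,\hat p)+\alpha+4\delta\le Eu_2(q,p)+2\alpha+4\delta .
\end{aligned}$$

Adding the two bounds proves (4).

Now we build a source. Bob draws $j$ uniformly from $S\setminus\{y\}$ and announces the unordered pair $\{y,j\}$. Call its members $j_1<j_2$. Put

$$b=\mathbf 1[y=j_1],\qquad r=\frac{p(j_1)}{p(j_1)+p(j_2)},$$

reading $0/0$ as $1/2$.

This source is $\delta$-calibrated. Given a function $c$ of Alice's enlarged view, let $f(V_1,y)$ be the average of $c\cdot(b-r)$ over $j$. Then $f$ is efficient and lies in $[-1,1]$. Also $f(V_1,p)=0$, because each pair contributes a multiple of $p(j_1)(1-r)-p(j_2)r=0$. So (3) gives $|Ef(V_1,y)|\le\delta$.

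Let $\theta=\epsilon/(32m)$ and $\sigma=\theta^3$. We show that $r$ is $\sigma$-hidden from Bob. If not, some efficient estimate has mean square error below $\sigma^2$ for infinitely many $n\in I$. Fix a large such $n$. By trying every $j\ne y$, Bob obtains estimates $\hat\rho_j$ of

$$\rho_j=\frac{p(y)}{p(y)+p(j)}\qquad\text{with}\qquad E\sum_{j\ne y}|\hat\rho_j-\rho_j|\le m\sigma .$$

Move each $\hat\rho_j$ to the nearest point of $[\theta,1]$. Put $\hat v_y=1$ and $\hat v_j=1/\hat\rho_j-1$, and let $\hat p=\hat v/\|\hat v\|$.

By (3), the event $p(y)<\theta$ has probability at most $m\theta+\delta$. Outside this event every $\rho_j\ge\theta$. The vector $v=p/p(y)$ then satisfies $\|v\|\ge1$ and $v_j=1/\rho_j-1$ for $j\ne y$. Hence

$$\|\hat p-p\|\le2\|\hat v-v\|\le2\theta^{-2}\sum_{j\ne y}|\hat\rho_j-\rho_j|.$$

It follows that

$$E\|\hat p-p\|\le2(m\theta+\delta)+2m\theta=\epsilon/8+2\delta.$$

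By (4), $\Gamma\le\epsilon/2+14\delta<\epsilon$, a contradiction. So $r$ is hidden, and Lemma 1 gives oblivious transfer.

*Three or more players.* Publicly draw a uniform player $i$ and a uniform profile $z\in S^{k-1}$. Alice runs player $i$. Bob runs all the others and publishes their messages. Put $r=p_i(z)$ and $b=\mathbf 1[x_{-i}=z]$. By (3), this source is $\delta$-calibrated.

Let $\sigma=\epsilon/(16k^3m^{k-1})$, and suppose that $r$ is not $\sigma$-hidden from the public messages. Let $V_0$ be the public record of the play, which is independent of $(i,z)$. Evaluate the estimate at every $(i,z)$ and pass to the nearest distributions. For infinitely many $n\in I$ this gives efficient functions $\hat p_i(V_0)$ with

$$E\|\hat p_i-p_i\|\le\alpha:=2km^{k-1}\sigma\qquad\text{for every }i.$$

Define $\hat\mu$ from the $\hat p_i$ as $\mu$ was defined from the $p_i$. For an efficient $f$ with values in $[-1,1]$, consider

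$$Ef(V_0,x_i,x_{-i}),\quad Ef(V_0,x_i,\hat p_i),\quad Ef(V_0,\hat\mu_i,\hat p_i),\quad Ef(V_0,\hat\mu_i,x_{-i}).$$

Consecutive terms differ by at most $\alpha+\delta$. This is (3) for players $i$, $i+1$ and $i$ respectively. Replacing the $k$ actions one at a time gives

$$|Ef(V_0,x)-Ef(V_0,\hat\mu)|\le3k(\alpha+\delta).$$

Take $f=u_i(a_i,x_{-i})-u_i(x)$, where $a_i$ is a best reply to $\hat\mu_{-i}$. By (3) and (2), $Ef(V_0,x)\le2\delta$. Summing over $i$,

$$Eg(\hat\mu)\le3k^2(\alpha+\delta)+2k\delta.$$

Finally, $|g(\mu)-g(\hat\mu)|\le k\sum_i\|\mu_i-\hat\mu_i\|$. Therefore

$$\Gamma\le4k^2(\alpha+\delta)=\epsilon/2+4k^2\delta<\epsilon.$$

This is again a contradiction, and Lemma 1 gives key agreement. □

Theorem 1 assumes nothing about the form of the rules or about how ties are broken. It applies to a single fixed game by taking $T=n$. For example, suppose that oblivious transfer exists along no infinite set. Then a calibration error of $T^{-a}$ in a two-person game forces $\Gamma=O(T^{-a/C})$.

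The exception in Theorem 1 is a real one. The next result is assembled from known cryptographic tools. Part (a) follows the idea of Dodis, Halevi and Rabin (2000).

**Theorem 2** *Fix a family of games and a deterministic polynomial-time procedure that selects a CE $D$ of each game.*

*(a) Suppose that $k=2$ and oblivious transfer exists, or that $k\ge3$ and key agreement exists. Then some rules with talk are $n^{-a}$-calibrated for every $a$ and every polynomial horizon.*

*(b) Suppose that $k=2$ and that oblivious transfer and indistinguishability obfuscation exist. Then there are a polynomial $T_0(n)$ and rules without talk that are $(2T_0/T+n^{-a})$-calibrated for every $a$ and every polynomial horizon $T$.*

*In both cases a player who plays $x_i$ forecasts $D(\cdot\mid x_i)$.*

PROOF: Call two distributions *indistinguishable* if every efficient function with values in $[-1,1]$ has means under them that eventually differ by less than each $n^{-a}$.

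We use secure sampling. For any efficient sampler of outputs $(o_1,\dots,o_k)$ there is an efficient protocol that gives $o_i$ to player $i$, with the following property. For each $i$, her view together with all the outputs is indistinguishable from a view simulated efficiently from $o_i$ alone, together with all the outputs of the sampler. For two players this follows from oblivious transfer (Goldreich 2004, Chapter 7). For three or more it holds over private channels (Ben-Or, Goldwasser and Wigderson 1988), and key agreement supplies one-time pads for those channels.

(a) In each round the players securely sample $x$ from $D$. Player $i$ plays $x_i$, which is a best reply to her forecast. Earlier rounds are independent of the present one. When her view of the present round is replaced by the simulated one, $x_{-i}$ has conditional distribution $D(\cdot\mid x_i)$. The term in (1) is then zero. Since the worst game and date can be wired into the check, the claim follows.

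(b) An indistinguishability obfuscator efficiently maps each circuit to an equivalent one, so that the images of equivalent circuits of equal size are indistinguishable. Jain, Lin and Sahai (2021) construct one from well-studied assumptions.

We also use a puncturable pseudorandom function $F_K$. For each $t$ it has a key $K_t$ that evaluates $F_K$ at all other points, while $F_K(t)$ remains indistinguishable from uniform given $K_t$. Such functions follow from one-way functions (see Sahai and Waters 2014), and hence from oblivious transfer.

If $D$ uses only one row or one column, it is an NE, and the players play it with private coins. Otherwise each player has two strategies that occur under $D$. She can use them as the letters 0 and 1 while still best replying to her forecast.

The players spend the first $T_0$ rounds in this way, running one secure sampling. The sampler draws $K$. Let $(x_t,y_t)$ be the draw from $D$ made with the random string $F_K(t)$. Player 1 receives an obfuscation of the circuit $t\mapsto x_t$, and player 2 an obfuscation of $t\mapsto y_t$. Both circuits are padded to the size needed below. In later rounds each plays what her circuit says.

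Fix $t>T_0$. Player 1's view can be simulated from her circuit and the actions $y_s$ with $T_0<s<t$. Replace her circuit by an obfuscation of the equivalent circuit that contains only $K_t$ and $x_t$. The view now depends on $F_K(t)$ only through $x_t$. Next replace $F_K(t)$ by a uniform string. Both changes are indistinguishable. After them, $y_t$ has conditional distribution $D(\cdot\mid x_t)$.

The same holds for player 2. The first $T_0$ rounds contribute at most $2T_0/T$ to (1). □

We can now say when calibrated learning is feasible.

**Definition:** *Calibrated learning in polynomial time is possible for $k$ players if every family of $k$-person games has learning rules with this property: for each $a$ there is a polynomial horizon at which they are $n^{-a}$-calibrated.*

**Definition:** *Nash equilibria are hard on average if there are a family of two-person games and an integer $a$ with this property: every efficient algorithm, given the game, outputs a profile $\mu$ with $Eg(\mu)\ge n^{-a}$ for all large $n$.*

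By Chen, Deng and Teng (2009), this holds if any problem in PPAD is hard on average. Some such assumption is needed below, since players who can compute an NE can simply play it.

**Theorem 3** *Suppose that Nash equilibria are hard on average. Then calibrated learning in polynomial time is possible for two players if and only if oblivious transfer exists. For each $k\ge3$, it is possible for $k$ players if and only if key agreement exists.*

PROOF: Linear programming selects a CE in polynomial time, so sufficiency is Theorem 2(a).

For necessity take the hard family. When $k\ge3$, add players whose payoffs are constant and whose actions affect nobody. Put $\epsilon=n^{-a}$. Since $m$ is polynomially bounded, the rules are $(\epsilon/m)^C$-calibrated at some polynomial horizon $T$. Running them to a random date $t\le T$ and printing $\mu(t)$ is an efficient algorithm. Hence $\Gamma\ge\epsilon$ for all large $n$, and Theorem 1 applies. □

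Necessity holds although the players know the whole game and may talk freely. It therefore also holds for rules that know only their own payoffs and see only past actions. Sufficiency does not need the game to be known in advance, since the players can begin by announcing their payoffs.

## 4 The Shapley Game and Oblivious Transfer

The mechanism behind Theorem 1 can be seen in Shapley's game, with strategies numbered modulo 3.

| | 1 | 2 | 3 |
|---|---|---|---|
| **1** | 1, 0 | 0, 1 | 0, 0 |
| **2** | 0, 0 | 1, 0 | 0, 1 |
| **3** | 0, 1 | 0, 0 | 1, 0 |

The uniform distribution on the six cells with $y\in\{x,x+1\}$ is a CE. It is reached by cycling through $(1,1),(1,2),(2,2),(2,3),(3,3),(3,1)$. Row forecasts that $x$ and $x+1$ are equally likely, and Column that $y-1$ and $y$ are. These forecasts are calibrated in the original sense. They fail a very simple check, because $y=x$ on every odd date.

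Suppose that some learning process produces the same forecasts and passes every efficient check. Before the actions are revealed, let Column announce a pair consisting of $y$ and a random other strategy.

With probability one half the pair is $\{x,x+1\}$, and Row has no idea which member is $y$. Otherwise only one member is possible, and she learns $y$. Column cannot tell which case occurred, since for him $x$ is equally likely to be $y-1$ or $y$. So he has sent a bit that arrives half the time, and he does not know whether it arrived. This is oblivious transfer in the original form of Rabin (1981).

The example is easy because Row is sometimes certain and Column is very unsure of her forecast. In general neither is true. Column may know her forecast up to an inverse-polynomial error, far smaller than her own uncertainty about his action. Lemma 1 is needed for that case.

## Postscript

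Here we describe the closest earlier work and the limits of our results.

Dodis, Halevi and Rabin (2000) showed that cryptography can replace a mediator. Hubáček, Nielsen and Rosen (2013) studied which assumptions this requires, and linked payoffs outside the convex hull of NE payoffs to oblivious transfer. Their question is how to reach a prescribed payoff. Ours is whether any calibrated state can be reached in time polynomial in the size of the game. Halpern, Pass and Seeman (2014) use public-key encryption to compute equilibria for patient players. The use of obfuscation in Theorem 2(b) follows Sahai and Waters (2014) and the reusable correlated randomness of Halevi et al. (2016).

Haitner et al. (2020) use optimal efficient forecasters to show that a protocol with correlated one-bit outputs yields key agreement. Their conclusion holds for constant accuracy and infinitely many $n$. Lemma 1 gives oblivious transfer as well, allows inverse-polynomial accuracy, and holds for all large $n$. The price is that a calibrated forecast must be supplied, which is just what a learning rule does. Haitner et al. (2019) obtain oblivious transfer with inverse-polynomial parameters when little leaks to either party. In Lemma 1 almost everything may leak to Bob.

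Several ingredients are borrowed. Inequality (4) is an approximate form of an observation of Aumann and Brandenburger (1995). A source resembles the elastic noisy channels of Khurana, Maji and Sahai (2016). Pairing a true key agreement with a sham one is the idea by which Cascudo et al. (2016) treat such channels, with fixed parameters and statistical security. Polarization is due to Arıkan (2009, 2010), and Chou, Bloch and Abbe (2015) use it to generate keys. Lemma 2 is known in substance (Guruswami and Xia 2015). Lemma 3 adapts the minimax proof of the hard-core lemma (Impagliazzo 1995; Vadhan and Zheng 2012).

Two limits should be kept in mind. First, condition (1) is a joint property of the rules. We do not claim that one player can guarantee it against every opponent. Second, without talk there is a gap. Oblivious transfer is still necessary for two players, but our construction also uses obfuscation.

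## Appendix

This appendix proves Lemma 1. Logarithms are to base 2, and bits are added modulo 2.

For $N$ a power of 2, define an invertible map $L_N$ on $\{0,1\}^N$ by $L_1(w)=w$ and

$$L_{2N}(w)=\big(L_N(w_1+w_2,\dots,w_{2N-1}+w_{2N}),\ L_N(w_2,w_4,\dots,w_{2N})\big).$$

Given $r_1,\dots,r_N$, let the $w_j$ be independent bits with means $r_j$. Put $\xi=L_N(w)$ and

$$\pi_i=P(\xi_i=1\mid r_1,\dots,r_N,\xi_1,\dots,\xi_{i-1}).$$

Set $\pi_i=1/2$ if the conditioning event is impossible. The recursion computes $\pi_i$ efficiently. Indeed, the sums $w_{2j-1}+w_{2j}$ are independent with known means, and given the sums so are the $w_{2j}$.

Now let the $r_j$ be independent and identically distributed, and put $Z_i=E\big[2\sqrt{\pi_i(1-\pi_i)}\big]$. Call an index $i$ *low* if $Z_i\le N^{-3}$, *high* if $1-Z_i^2\le N^{-6}$, and *middle* otherwise.

**Lemma 2 (Polarization)** *There are constants $C_1$ and $\gamma>0$ such that, whatever the distribution of $r_1$, at most $C_1N^{1-\gamma}$ indices are middle.*

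Proof: One step of the recursion replaces $r_1$ by $P(w_1+w_2=1\mid r_1,r_2)$ for the first half of the indices. It replaces $r_1$ by $P(w_2=1\mid r_1,r_2,w_1+w_2)$ for the second half. Put $z_j=2\sqrt{r_j(1-r_j)}$ and $z=Ez_1$. Direct calculation shows that the two replacements change $z$ into

$$z^-=E\sqrt{z_1^2+z_2^2-z_1^2z_2^2}\qquad\text{and}\qquad z^+=E[z_1z_2]=z^2 .$$

So $Z_i$, for a uniform index $i$, results from $\log N$ independent fair choices between these steps.

The square root above is convex in each variable. Its chord and Jensen's inequality give

$$\sqrt{2z^2-z^4}\le z^-\le2z-z^2.$$

Let $\phi=\sqrt{z(1-z^2)}$. The two steps multiply $\phi$ by at most

$$A=\sqrt{(2-z)(1-z^2)}\qquad\text{and}\qquad B=\sqrt{z(1+z^2)}.$$

By Cauchy–Schwarz, $A+B\le2$. Equality would require $z=1+z^2$, which is impossible. So by continuity $(A+B)/2\le\lambda$ on $[0,1]$, for some $\lambda\in[3/4,1)$.

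Put $\lambda'=(1+\lambda)/2$ and choose $a\in(0,1]$ with $2^{5a}\lambda'<1$. We have $A,B\le\sqrt2$ and $AB\le2\phi$. Hence there is $\phi_0\in(0,1)$ such that $(A^a+B^a)/2\le3/4$ whenever $\phi\le\phi_0$. Let

$$\Phi=\phi+\kappa\phi^a,\qquad \kappa=(\lambda'-\lambda)\phi_0 .$$

If $\phi\le\phi_0$, the expected next value of $\Phi$ is at most $\lambda\Phi$. If $\phi>\phi_0$, it is at most $\lambda\phi+\kappa\le\lambda'\phi$. So the final value satisfies $E\Phi\le2(\lambda')^{\log N}$.

A middle index has $\phi>N^{-5}$. By Markov's inequality, the fraction of middle indices is at most $(2/\kappa)(2^{5a}\lambda')^{\log N}$. □

We now return to the source of Lemma 1. Let $W$ be the information from which $r$ is hidden. Let $N$ be the least power of 2 with $N\ge\sigma^{-C_2}$, where $C_2$ is a large constant. Take $C_0=2C_2+2$, so that the calibration error is at most $N^{-2}$.

Round $r$ to a multiple of $N^{-2}$. From now on $r$ denotes the rounded value. The source is then $2N^{-2}$-calibrated, and $r$ is $(\sigma/2)$-hidden from $W$.

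The next lemma replaces computational ignorance of $r$ by real ignorance.

**Lemma 3 (Hard core)** *Fix a polynomial bound on circuit size. For all large $n$ there is a random variable $\tilde r$ on the same grid as $r$, jointly distributed with $W$, such that*

$$E\,\mathrm{Var}(\tilde r\mid W)\ge\sigma^2/8\qquad\text{and}\qquad|Ed(W,r)-Ed(W,\tilde r)|\le N^{-2}$$

*for every circuit $d$ of that size with values $\pm1$.*

Proof: Put $\eta=N^{-2}\le\sigma^2/8$. Consider a zero-sum game in which the minimizer chooses the conditional distribution of $\tilde r$ given $W$. The maximizer chooses either the payoff $\sigma^2/4-E\,\mathrm{Var}(\tilde r\mid W)$ or one of the finitely many payoffs $\pm[Ed(W,r)-Ed(W,\tilde r)]$. Each payoff is continuous and convex in the minimizer's choice. It suffices to show that the value is at most $\eta$.

Suppose it is larger. The minimax theorem gives a weight $\lambda\in[0,1]$ and a combination $\bar d$ of the functions $\pm d$, with total weight $1-\lambda$, such that

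$$E\bar d(W,r)+\lambda\sigma^2/4-\eta>\max_{\tilde r}E\big[\bar d(W,\tilde r)+\lambda\,\mathrm{Var}(\tilde r\mid W)\big]. \tag{5}$$

A variance is the least mean square distance from a point. So a second use of the minimax theorem, for each value of $W$, shows that the right side of (5) equals $EM(W)$, where

$$M(W)=\min_{\hat r\in[0,1]}\ \max_{r'}\ \big[\bar d(W,r')+\lambda(r'-\hat r)^2\big]$$

and $r'$ ranges over the grid.

An efficient function $\hat r(W)$ attains this minimum to within $\eta$. To see this, approximate $\bar d$ at all inputs by a scaled average of polynomially many sampled circuits, using Hoeffding's inequality and a union bound. Then search a fine grid of values of $\hat r$. For this function,

$$E\bar d(W,r)+\lambda E(r-\hat r(W))^2\le EM(W)+\eta<E\bar d(W,r)+\lambda\sigma^2/4 .$$

So $\lambda>0$ and $E(r-\hat r(W))^2<\sigma^2/4$. Since $r$ is $(\sigma/2)$-hidden, this can happen for only finitely many $n$. □

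Both protocols are built from *runs*. A run starts with $N$ independent executions of the source. They give Alice $r_1,\dots,r_N$ and give Bob $\mathbf b=(b_1,\dots,b_N)$. Alice then builds a string $\xi$ one bit at a time. At step $i$ she computes $\pi_i$ from the $r_j$ and the bits built so far.

- If $\min(\pi_i,1-\pi_i)<N^{-2}$, she says "skip" and privately gives $\xi_i$ its more likely value.
- Otherwise she announces $\pi_i$, rounded to the nearest multiple of $N^{-2}$, and Bob supplies $\xi_i$. In a *true* run he supplies the $i$-th bit of $L_N(\mathbf b)$. In a *sham* run he supplies a fresh random bit with the announced mean.

Let $\tau$ be the record of these $N$ exchanges. Alice sets $w=L_N^{-1}(\xi)$, announces a uniform $h\in\{0,1\}^N$, and keeps the bit $h\cdot w$.

For comparison we define an *ideal* run. Given the $N$ executions, draw the $w_j$ independently with means $r_j$ and put $\xi=L_N(w)$. Let $\tau$ record, by the same criterion, either "skip" or the rounded $\pi_i$ together with $\xi_i$. Three facts relate the runs.

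(i) Given the $N$ executions, a sham run can be coupled with an ideal run so that $(\tau,w)$ agree except with probability $1/N$. Indeed, at each step the two distributions of $\xi_i$ differ by at most $N^{-2}$.

(ii) Suppose the $b_j$ are replaced by fresh independent bits with means $r_j$. Then a true run agrees with the ideal run having $w=\mathbf b$, except with probability $1/N$. The two differ only if Alice errs at a skipped step.

(iii) The replacement in (ii) changes the mean of any efficient $[-1,1]$-valued function of Alice's views and $\mathbf b$ by at most $4/N$. To see this, replace one bit at a time and wire in the other executions. Each change has the form $E[(d(V_A,1)-d(V_A,0))(b-r)]$. By calibration it is at most $4N^{-2}$ in absolute value.

**Lemma 4 (Secrecy)** *Let $\mathbf W=(W_1,\dots,W_N)$ list the information $W$ from the $N$ executions. If $C_2$ is large enough, then in an ideal run each efficient function of $(\mathbf W,\tau,h)$ eventually has advantage at most $\beta_0/2$ in guessing $h\cdot w$.*

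Proof: Given the pairs $(W_j,r_j)$, a circuit of polynomial size can carry out the ideal run and score the guess as $\pm1$. Apply Lemma 3 to that size. Replace the $r_j$ by independent copies $\tilde r_j$ one at a time, wiring in the other pairs and the coins. The advantage changes by at most $1/N$.

We now bound the advantage of an arbitrary guess in the new experiment. Put $\omega=\sigma^2/8$, and let $H$ be the conditional entropy of $w_1$ given $\tilde r_1$.

*The string $w$ is hard to guess from $\mathbf W$.* The conditional entropy of $w_1$ given $W_1$ exceeds $H$ by the expected relative entropy between bits of means $\tilde r_1$ and $E[\tilde r_1\mid W_1]$. By Pinsker's inequality this is at least $2\omega$. The variable $-\log P(w\mid\mathbf W)$ is a sum of $N$ independent terms. Each has second moment at most $2\max_{0\le x\le1}x\log^2x<3$. So by Chebyshev's inequality,

$$P(w\mid\mathbf W)\le2^{-N(H+\omega)} \tag{6}$$

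except with probability $3/(N\omega^2)$.

*The record $\tau$ is short.* Classify the indices using the distribution of $\tilde r_1$. Let $\mathcal T$ be the set of records with "skip" at every low index and the announcement $1/2$ at every high index.

If step $i$ is not skipped, then $2\sqrt{\pi_i(1-\pi_i)}\ge1/N$. At a low index this has probability at most $N^{-2}$. At a high index $E(2\pi_i-1)^2\le1-Z_i^2\le N^{-6}$, so $|2\pi_i-1|\ge N^{-2}$ has probability at most $N^{-2}$. Hence $P(\tau\notin\mathcal T)\le1/N$.

By the chain rule, the conditional entropies of the $\xi_i$, given the $\tilde r_j$ and the earlier bits, sum to $NH$. A bit of mean $\pi$ has entropy at least $4\pi(1-\pi)$. So each high index contributes at least $Z_i^2\ge1-N^{-6}$, and there are at most $NH+1$ high indices. A middle index has at most $3N^2$ possible entries. By Lemma 2,

$$\log|\mathcal T|\le NH+1+C_1N^{1-\gamma}\log(3N^2). \tag{7}$$

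*The bit $h\cdot w$ is nearly uniform.* Fix $\mathbf W$. Let $\nu_\tau(w)=P(w,\tau\mid\mathbf W)$ when (6) holds, and let it be zero otherwise. The outcomes that satisfy (6) and have $\tau\in\mathcal T$ contribute to the advantage at most

$$\sum_{\tau\in\mathcal T}E_h\Big|\sum_w\nu_\tau(w)(-1)^{h\cdot w}\Big|
\le\sum_{\tau\in\mathcal T}\Big(\sum_w\nu_\tau(w)^2\Big)^{1/2}
\le\big(|\mathcal T|\,2^{-N(H+\omega)}\big)^{1/2}.$$

The first inequality uses Parseval's identity. The second uses (6) and Cauchy–Schwarz.

With (7), the original advantage is at most

$$\frac2N+\frac3{N\omega^2}+2^{-\left(N\omega-1-C_1N^{1-\gamma}\log(3N^2)\right)/2}.$$

Since $\omega=\sigma^2/8$, $\sigma\le1/2$ and $N\ge\sigma^{-C_2}$, this is below $\beta_0/2$ for a large constant $C_2$. □

We can now finish the proof of Lemma 1. Enlarge $C_2$ so that $16/N\le\beta_0$.

Suppose that $W$ is Bob's view. Bob draws a uniform bit $e$. The parties make two runs, numbered 0 and 1. Run $e$ is true and run $1-e$ is sham. Alice's bits $s_0,s_1$ are the bits she keeps from the two runs. Bob outputs $e$ and the bit $s=h\cdot\mathbf b$ from the true run.

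- By (ii) and (iii), $P(s\ne s_e)\le5/N$.
- Replace both runs by ideal ones. By (i), (ii) and (iii), for either value of $e$ the mean of an efficient $\pm1$-valued function of Alice's view changes by at most $8/N$. Her view is then independent of $e$. So her advantage is at most $8/N$.
- Given $e$, the true run is independent of the sham run, so both $e$ and the true run can be wired into Bob's guess. His view of the sham run consists of $(\mathbf W,\tau,h)$ and the coins behind his answers. Those coins can be redrawn from $\tau$, each uniformly among the values that give the recorded answer. By (i) and Lemma 4, his advantage in guessing $s_{1-e}$ is at most $\beta_0/2+2/N$.

This is an oblivious transfer with error $\beta_0$.

Suppose instead that $W$ is the list of public messages. The parties make one true run. Alice outputs $h\cdot w$ and Bob outputs $h\cdot\mathbf b$. These differ with probability at most $5/N$. The public messages are part of Alice's view, so (iii) applies to an observer's guess. By (ii), (iii) and Lemma 4, the observer's advantage is at most $\beta_0/2+6/N$. This is a key agreement with error $\beta_0$.

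In both cases amplification completes the proof. □
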